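# An exact identifiability criterion for anchored probabilistic splice graphs, and a one-base complexity threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A probabilistic splice graph (PSG) encodes isoform frequencies by edge weights. LeGault and Dewey (2013) proved that RNA-Seq data determine these weights when every edge is witnessed by a uniquely mapping read. That condition is sufficient only.

**Results:** We give a rank condition that is necessary for the identifiability of every PSG, and necessary and sufficient for *anchored* PSGs. Roughly, a PSG is anchored if splicing frequencies can be measured linearly at the vertices where reads link upstream and downstream choices. For anchored PSGs we describe all parameters that give the same read distribution. For error-free single-end reads of length $L$, we also characterize the identifiable higher-order exon graphs, provided reads map uniquely to the underlying exon graph. In the same read model, identifiability is decidable in polynomial time when all segments have at least $L-1$ bases. It is $\forall\mathbb R$-complete, and hence coNP-hard, when all segments have at least $L-2$ bases.

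## 1 INTRODUCTION

A short RNA-Seq read shows only part of a transcript, so different mixtures of isoforms can produce the same data. A PSG reduces this ambiguity by generating transcripts from a Markov chain on a splice graph. Proposition 1 of LeGault and Dewey (2013) states that the model is identifiable if each edge either has a uniquely derived read, or enters a vertex of indegree one that has such a read.

The proposition cannot certify non-identifiability, and it may give no answer when several vertices share a sequence. Such sharing is how higher-order PSGs represent dependence between splicing events. An exact answer is harder to obtain than for full-length isoform models, because PSG read probabilities are nonlinear in the parameters.

In this article, we improve the proposition in three ways. First, we confine the nonlinearity to an explicit set of vertices and obtain an exact criterion for anchored PSGs (Theorem 1). This class contains all PSGs covered by Proposition 1, all full-length isoform models, and all PSGs whose segments have at least $L-1$ bases, however repetitive their sequences are.

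Second, we determine how much memory an exon graph can have while remaining identifiable, assuming that reads resolve the short paths of the underlying graph (Theorem 2).

Lastly, we show that no polynomial-time criterion covers all PSGs unless P = NP. Hardness appears as soon as segments of $L-2$ bases are admitted (Theorem 3).

### 1.1 Related work

Identifiability of full-length isoform models is a linear problem, studied by Lacroix *et al.* (2008), Hiller *et al.* (2009) and Ferrer-Bonsoms *et al.* (2022). LeGault and Dewey report further sufficient conditions for PSGs in their supplement. Our comparison is with the proposition in their main text.

Bernard *et al.* (2014) and Ma *et al.* (2021) quantify transcripts by flows on enlarged splice graphs, and Zheng *et al.* (2022) bound the transcript abundances compatible with such flows. These methods allow arbitrary mixtures of paths, which makes expected read counts linear in the enlarged flow. We borrow their flow coordinates but retain the Markov constraints of the given PSG. Our context graphs use the automaton construction of Ma *et al.*

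Recovering a flow from measurements outside a forest is classical (Knuth and Stevenson, 1973; see also Klimm and Matuschke, 2026). Exchanges across repeats of length $L-1$, and the role of reads that bridge repeats, are familiar from sequence reconstruction (Ukkonen, 1992; Bresler *et al.*, 2013).

For hidden Markov models, Zubia and Jansen (2026) show that identifiability of a specified parameter value is $\forall\mathbb R$-complete when entries may share parameters, and coNP-hard for mask parameterizations. A PSG has neither shared nor prescribed branching probabilities, and only short windows of its output are observed. Our reduction adapts a repeated-squaring inequality of Schaefer and Štefankovič (2024).

## 2 METHODS

We state the model in flow coordinates, define anchored PSGs and give the main theorem. All proofs are in the Supplementary Material below.

### 2.1 Notation and read model

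A PSG is a directed acyclic graph $G=(V,E)$ with unique source $v_0$ and unique sink $v_M$, which are not adjacent. These two vertices carry the empty string. Every other vertex carries a nonempty *segment* over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. The weights $\alpha_e$ on the edges leaving each nonsink vertex sum to one. A *transcript* $t$ is a path from $v_0$ to $v_M$, and $w(t)$ is the product of its weights.

Fix $L\ge2$ and append an infinite poly(A) tail to the sequence of $t$. Let $N_r(t)$ count the occurrences of the length-$L$ word $r$ that start before the tail. The error-free single-end model of LeGault and Dewey is
$$P_\alpha(r)\ \propto\ \sum_t w(t)N_r(t).$$
The PSG is *identifiable* if $\alpha\mapsto P_\alpha$ is injective on positive weights. Positivity excludes the trivial ambiguity at vertices that are never visited.

Let $F\subseteq\mathbb R^E$ be the space of *flows*, the vectors conserved at every vertex other than $v_0,v_M$. Its dimension is $|E|-|V|+2$, and it contains the edge indicator vector $\chi_t$ of each transcript. Write $\psi_v$ for the flow through $v$. For $\psi\ge0$ and a path $s$ with at least one edge, put
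$$\psi(s)=\frac{\prod_{e\in s}\psi_e}{\prod_{v\text{ interior to }s}\psi_v},\qquad c(\psi)=\sum_t\psi(t)N(t),$$
with $0/0=0$. Conservation gives $\sum_{t\supseteq s}\psi(t)=\psi(s)$.

Positive flows correspond homeomorphically to pairs consisting of a positive total value and positive weights $\alpha_{uv}=\psi_{uv}/\psi_u$. The map $c$ is homogeneous of degree one, and $P_\alpha$ is $c(\psi)$ normalized to sum to one. Hence **the PSG is identifiable exactly when $c$ is injective on positive flows.**

A path is *short* if its segments total at most $L-2$ bases, and *long* otherwise. Let $\mathcal S$ be the set of paths with short interior, including all single vertices and edges. A read occurrence is *derived from* the path of vertices that it meets, with the tail assigned to $v_M$. That path belongs to $\mathcal S$.

### 2.2 Phased vertices and anchoring

Write $[s](t)$ for the indicator that $t$ contains the path $s$. A function of transcripts is *resolved* if it equals $\lambda\cdot N(t)$ for some fixed vector $\lambda$. We call $s$ resolved if $[s]$ is. In particular, $s$ is resolved if some read is derived from $s$ and from no other path.

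A *prefix* at $v$ is a path from $v_0$ to $v$, and a *suffix* at $v$ is a path from $v$ to $v_M$. In the manner of the Myhill–Nerode relation, call prefixes $p,p'$ at $v$ *equivalent* if $N(pq)-N(p'q)$ does not depend on the suffix $q$. Define equivalence of suffixes symmetrically. The vertex $v$ is *neutral* if all its prefixes are equivalent, which holds exactly when all its suffixes are equivalent. Otherwise it is *phased*. The source and sink are neutral.

Appending an edge preserves equivalence of prefixes, and prepending one preserves equivalence of suffixes. Thus an edge leaving a neutral vertex determines one prefix class at its head. Likewise, an edge entering a neutral vertex determines one suffix class at its origin. We partition the edges that have a phased endpoint into *bundles*:

1. An edge between two phased vertices forms its own bundle.
2. Edges from neutral vertices into a given phased vertex are grouped by prefix class.
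3. Edges from a given phased vertex to neutral vertices are grouped by suffix class.

The PSG is **anchored** if $\sum_{e\in B}[e]$ is resolved for every bundle $B$. Nothing is required of edges between neutral vertices.

### 2.3 The identifiability criterion

Choose a reference prefix $p_v$ and suffix $q_v$ at every vertex. For $e=(u,v)$, set
$$g(e)=N(p_u\,e\,q_v)-N(p_uq_u),$$
omitting the second term when $u=v_0$. Define
$$\Gamma\delta=\sum_e\delta_e\,g(e),\qquad K=\Big\{\delta\in F:\ \Gamma\delta=0,\ \ \sum_{e\in B}\delta_e=0\text{ for every bundle }B\Big\}.$$

**THEOREM 1.** *Let $\psi,\psi'$ be nonnegative flows on a PSG.*

*(a) If $\psi'-\psi\in K$, then $c(\psi')=c(\psi)$. Hence, if $K\ne0$, every positive weight vector lies in a continuum of weight vectors with the same read distribution.*

*(b) If the PSG is anchored, then*
$$c(\psi')=c(\psi)\iff\psi'-\psi\in K.$$
*In particular, an anchored PSG is identifiable if and only if $K=0$.*

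*(c) One can test anchoring and compute a basis of $K$ in time polynomial in $L$, $|\mathcal S|$ and the size of the PSG.*

The set $\mathcal S$ has polynomial size whenever reads meet a bounded number of vertices, even if there are exponentially many isoforms.

The proofs of (a) and (b) work for any fixed vector-valued function $N$. They therefore also cover paired-end reads and sequencing errors when the fragment-length and error distributions are known.

The criterion makes use of the Markov constraints. Section S5 exhibits an anchored PSG with $K=0$ whose edge frequencies would not be identifiable under arbitrary isoform mixtures.

## 3 RESULTS

### 3.1 Graphs with uniquely mapping reads

Mark any resolved edges and any resolved vertices other than $v_0,v_M$. Form an undirected multigraph as follows. Identify $v_0$ with $v_M$, delete the marked edges, and split each marked vertex into two nonadjacent copies, one holding its incoming edges and one its outgoing edges.

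**COROLLARY 1.** *If this multigraph is a forest, the PSG is anchored and identifiable.*

Under the hypothesis of Proposition 1 of LeGault and Dewey, every remaining edge ends in a leaf, so the corollary applies. It often needs much less. For a three-exon gene with one cassette exon, unique reads within the first two exons suffice, without any junction read.

### 3.2 Graphs with arbitrary repeats

A *crossing* is a path, possibly a single vertex, whose first vertex has indegree at least two and whose last vertex has outdegree at least two.

**COROLLARY 2.** *A PSG without short crossings is anchored. It is identifiable if and only if $\Gamma|_F$ has rank $|E|-|V|+2$, and this can be decided in time polynomial in $L$ and the size of the PSG.*

No read needs to map uniquely. A full-length isoform model has no crossings, and $\Gamma|_F$ is then its read-by-isoform matrix. The classical rank criterion is this special case.

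### 3.3 Higher-order exon graphs

Let $H$ be a splice graph. A *context set* $\mathcal C$ is a set of paths in $H-v_M$ that contains all single vertices of $H-v_M$ and is closed under taking subpaths. The *state* of a prefix not ending at $v_M$ is its longest final subpath in $\mathcal C$.

The PSG $H_{\mathcal C}$ has these states and $v_M$ as vertices. Each state carries the segment of its last vertex, and edges record how the state changes when a prefix is extended. Its transcripts correspond bijectively to those of $H$, with the same sequences. Taking all paths with at most $k$ vertices gives the exon graph of order $k$.

Call $H$ *locally resolved* if all its paths with short interior are resolved. This holds, for example, if no read is derived from two different paths of $H$. Reads may still have many alignments in $H_{\mathcal C}$.

**THEOREM 2.** *(a) Suppose some context consists of one vertex followed by a long crossing of $H$. Then every positive weight vector of $H_{\mathcal C}$ lies in a continuum with the same read distribution, whatever the segment sequences are.*

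*(b) If $H$ is locally resolved, then $H_{\mathcal C}$ is anchored, and it is identifiable if and only if no such context exists. In particular, the exon graph of order $k$ is identifiable exactly when every long crossing of $H$ has at least $k$ vertices.*

For example, suppose an exon has at least $L-1$ bases and alternative splicing on both sides. Letting the downstream choice depend on the upstream choice then destroys identifiability, regardless of what reads reveal elsewhere in the gene.

### 3.4 A one-base complexity threshold

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. Their complements form $\forall\mathbb R$, which contains coNP.

**THEOREM 3.** *Consider deciding identifiability given a PSG over the four-letter alphabet and $L$ in unary.*

*(a) If every segment has at least $L-1$ bases, the problem is in P.*

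*(b) If every segment has at least $L-2$ bases, the problem is $\forall\mathbb R$-complete. It remains $\forall\mathbb R$-hard under the promise that the PSG is either identifiable or fails to be identifiable at every point of a nonempty open set of weights.*

The promise shows that ignoring a measure-zero set of parameters does not remove the hardness.

## 4 DISCUSSION

For an anchored PSG, the nonnegative flows consistent with a read distribution $c(\psi)$ form the polytope $(\psi+K)\cap\mathbb R_{\ge0}^E$. Identifiability at one positive parameter value is therefore equivalent to identifiability at all of them. When it fails, $\dim K$ is the exact number of parameters lost.

For an unanchored PSG with $K=0$, Theorem 1 gives no verdict. By Theorem 3, any polynomial-time test must leave some cases undecided unless P = NP. A further limitation is that $|\mathcal S|$ can be exponential when reads span many tiny segments. Finally, Theorems 2 and 3 concern error-free single-end reads, and we have not derived a paired-end counterpart of the crossing criterion.

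## SUPPLEMENTARY MATERIAL

### S1 Local functions

Call a function of transcripts *local* if it is a linear combination of the indicators $[s]$, $s\in\mathcal S$. Every $N_r$ is local. Let $t(s)$ be the transcript obtained by extending $s$ with the reference prefix and suffix at its ends.

**LEMMA 1.** *Let $f$ be local.*

*(i) On transcripts $pmq$ containing a fixed long path $m$, the function $f$ has the form $f_1(p)+f_2(q)$.*

*(ii) If $f(t(s))=0$ for all $s\in\mathcal S$, then $f=0$.*

*Proof.* A path $s\in\mathcal S$ cannot have $m$ in its interior. Hence
$$[s](pmq)=\mathbf 1_{s\subseteq pm}+\mathbf 1_{s\subseteq mq}-\mathbf 1_{s\subseteq m},$$
which proves (i).

For (ii), we show $f(t(s))=0$ for every path $s$ by induction on its number of vertices. If $s\notin\mathcal S$, write $s=amb$, where $a,b$ are vertices and $m$ is long. By (i) and induction,
$$f(t(amb))=f(t(am))+f(t(mb))-f(t(m))=0.$$
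Taking $s$ to be a transcript finishes the proof. ∎

The *ending* of a prefix is its shortest long final subpath, or the whole prefix if the prefix is short. Every ending lies in $\mathcal S$ and remains there when one vertex is appended. By Lemma 1(i), prefixes with the same ending are equivalent.

**LEMMA 2.** *If $s$ has at least one edge, then $[s]=[s']$ for a subpath $s'$ that is either an edge or has a crossing as its interior.*

*Proof.* While the path has at least three vertices, delete its first vertex if the second has indegree one, or its last vertex if the penultimate has outdegree one. Neither step changes the indicator. The process stops at a path of the stated form. ∎

### S2 Proof of Theorem 1

For $e=(u,v)$ and a prefix $p$ at $u$, put
$$I(p,e)=N(p\,e\,q_v)-N(p\,q_u),$$
again omitting the second term if $u=v_0$. Summing these increments along a transcript $t$ telescopes to $N(t)$.

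The increment depends only on $e$ and the class $X$ of $p$. We may therefore define $J(X,e)=I(p,e)-g(e)$, which is zero when $u$ is neutral. Let $[X,e]$ indicate that a transcript has a prefix in $X$ followed by $e$. Then
$$N(t)=\Gamma\chi_t+\sum_{u\text{ phased}}\ \sum_{X\text{ at }u}\ \sum_{e\text{ leaving }u}[X,e](t)\,J(X,e).\tag{1}$$
Multiply by $\psi(t)$ and sum over $t$. With $\mu(X)=\sum_{p\in X}\psi(p)$, this gives
$$c(\psi)=\Gamma\psi+R(\psi),\qquad R(\psi)=\sum_{u\text{ phased}}\sum_X\sum_e\mu(X)\frac{\psi_e}{\psi_u}J(X,e).\tag{2}$$

We claim that $R(\psi)$ depends only on the bundle totals $\sum_{e\in B}\psi_e$.

First, the edges leaving a phased vertex $u$ are a union of bundles, so the totals determine $\psi_u$.

Second, let $X$ be a prefix class at a phased vertex $v$, and let $B_X$ be its bundle of type 2, possibly empty. Splitting prefixes by their last edge gives
$$\mu(X)=\sum_{e\in B_X}\psi_e+\sum_{\substack{e=(u,v)\\u\text{ phased}}}\ \sum_{Y:\,Ye\subseteq X}\mu(Y)\frac{\psi_e}{\psi_u}.$$
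Each edge in the second sum is itself a bundle. By induction in topological order, the totals determine every $\mu(X)$ in (2).

Third, suppose $e=(u,v)$ and $e'=(u,v')$ share a bundle of type 3. Then
$$I(p,e)-I(p,e')=N(p\,e\,q_v)-N(p\,e'q_{v'})$$
does not depend on $p$. Subtracting its value at $p_u$ gives $J(X,e)=J(X,e')$. Thus the innermost sum in (2) involves only bundle totals, and the claim follows.

Consequently, nonnegative flows with equal bundle totals satisfy
$$c(\psi')-c(\psi)=\Gamma(\psi'-\psi).\tag{3}$$
This proves the first assertion of (a). For the second, take $0\ne\delta\in K$ and a positive $\psi$. The flows $\psi+\varepsilon\delta$ are positive for small $|\varepsilon|$ and have the same image under $c$. By homogeneity no two are proportional, so their weights differ.

For (b), if $\sum_{e\in B}[e]=\lambda_B\cdot N$, then $\sum_{e\in B}\psi_e=\lambda_B\cdot c(\psi)$. In an anchored PSG, $c(\psi')=c(\psi)$ therefore forces equal bundle totals, and (3) gives $\psi'-\psi\in K$.

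For (c), every prefix at $v$ is equivalent to its ending extended by a reference prefix. Extending the paths of $\mathcal S$ that end at $v$ thus gives at most $|\mathcal S|$ prefixes that represent all classes. The symmetric construction represents all suffix classes, again by Lemma 1(i).

The difference $N(pq)-N(p'q)$ is unchanged when $q$ is replaced by an equivalent suffix. So equivalence of two given prefixes can be tested against the representative suffixes, and conversely. This finds the phased vertices and the bundles.

By Lemma 1(ii), a bundle is resolved exactly when the $|\mathcal S|$ linear equations
$$\lambda\cdot N(t(s))=\sum_{e\in B}[e](t(s)),\qquad s\in\mathcal S,$$
are solvable. Every possible read occurs in some $t(s)$, so these systems and the equations defining $K$ have polynomial size. Gaussian elimination completes the computation. ∎

### S3 Proofs of the corollaries

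*Corollary 1.* A flow vanishing on the marked edges and through the marked vertices is a circulation on the modified graph. A circulation on a forest is zero. By linear duality, each edge coordinate on $F$ is a linear combination of the marked edge and vertex flows. Evaluating at $\chi_t$ shows that every edge is resolved. Hence the PSG is anchored, and $c(\psi)$ determines every $\psi_e$. ∎

*Corollary 2.* Without short crossings, Lemma 2 reduces every path in $\mathcal S$ other than a single vertex to an edge. Vertex indicators are sums of edge indicators. So $N(t)$ is additive over the edges of $t$, every vertex is neutral, and there are no bundles. Theorem 1(b) gives the rank criterion.

The deletions in Lemma 2 can be reversed uniquely. A path in $\mathcal S$ with at least one edge is therefore determined by the remaining edge and the numbers of vertices deleted on each side. Thus $|\mathcal S|\le|V|+|E||V|^2$, and Theorem 1(c) applies. ∎

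### S4 Proof of Theorem 2

Here $\mathcal S$ and endings refer to $H$, and we identify the transcripts of $H_{\mathcal C}$ with those of $H$. Define the ideal observation
$$N^\circ(t)=([s](t))_{s\in\mathcal S}.$$
The vector $N$ is a linear function of $N^\circ$. If $H$ is locally resolved, the converse also holds. We first apply Section S2 to $H_{\mathcal C}$ with $N^\circ$ in place of $N$.

*Anchoring.* All prefixes with a given long state have the same ending, so long states are neutral.

Now let $u$ be a short state. By closure under subpaths, a prefix has state $u$ exactly when it ends in $u$ and does not end in a context $au$ with one additional vertex. This is decided by its ending. Indeed, a short ending is the entire prefix, and a long ending properly contains every short final subpath.

A prefix class $X$ at a phased state therefore consists of all prefixes whose ending lies in some set. If $e$ extends the prefix by the vertex $b$ of $H$, then $[X,e]$ is the sum of $[yb]$ over those endings $y$. Since $yb\in\mathcal S$, every $[X,e]$ in (1) is resolved by $N^\circ$.

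Summing over $X$ resolves every edge leaving a phased state, and hence all bundles of types 1 and 3. The indicator of a bundle $B_X$ of type 2 is
$$\sum_{e'}[X,e']-\sum_{\substack{Y\text{ at a phased state},\ e\\Ye\subseteq X}}[Y,e],$$
so it is resolved too. Thus $H_{\mathcal C}$ is anchored for $N^\circ$. When $H$ is locally resolved, $N$ and $N^\circ$ give the same equivalences and resolved functions, so it is anchored for $N$.

*Part (a).* Let $am\in\mathcal C$, where $m$ is a long crossing. Choose two routes $p,p'$ into $m$, with $p$ arriving from $a$ and $p'$ from another predecessor. Choose two routes $q,q'$ out of $m$ through distinct successors $b,b'$. For a function $f$ of transcripts, put
$$Df=f(pmq)-f(p'mq)-f(pmq')+f(p'mq').$$
Lemma 1(i) gives $DN^\circ=0$, so $D$ annihilates every function resolved by $N^\circ$. Hence the flow $\delta=D\chi$ on $H_{\mathcal C}$ has zero bundle totals. Applying $D$ to (1) gives $\Gamma\delta=0$.

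Because $am$ is a context, a prefix ends in $am$ exactly when its state does. So $[amb]$ is a sum of edge indicators of $H_{\mathcal C}$. As $D[amb]=1$, we have $\delta\ne0$.

By Theorem 1(a), moving a positive flow slightly in direction $\delta$ preserves $\sum_t\psi(t)N^\circ(t)$. It therefore preserves $c(\psi)$, which proves (a).

*Part (b).* Suppose $H$ is locally resolved and no context of the stated form exists. The edge extending state $u$ by $b$ has indicator
$$[ub]-\sum_{a:\,au\in\mathcal C}[aub].$$
By Lemma 2, each term is the indicator of an edge of $H$, or of a path $a'mb'$ with $m$ a crossing and $a'm\in\mathcal C$. In the latter case $m$ is short. Every term is thus resolved, so $c$ determines all edge flows. Together with (a) and anchoring, this proves (b). ∎

*Unique mapping implies local resolution.* Suppose no read is derived from two paths of $H$. Then every path from which a read is derived is resolved.

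Let $s\in\mathcal S$ have at least one edge and start at $a\ne v_0$. In a transcript containing $s$, the read starting at the last base of $a$ reaches the last vertex of $s$. So $[s]$ is the sum of the indicators of the possible paths of this read that begin with $s$, and is resolved.

Summing over outgoing edges resolves each vertex other than $v_0,v_M$. Paths starting at the source are then resolved by $[v_0s']=[s']-\sum_{a\ne v_0}[as']$. Finally, $[v_0]=[v_M]$ is the sum of the indicators of the source edges.

### S5 Proof of Theorem 3

Part (a) follows from Corollary 2, since every crossing is long.

Under the hypothesis of (b), paths in $\mathcal S$ have at most three vertices. There are polynomially many possible reads. Each $c_r$ is an explicit linear combination of vertex flows, edge flows and terms $\psi_{av}\psi_{vb}/\psi_v$. Introducing variables for the quotients expresses non-identifiability by an existential formula of polynomial size. So identifiability is in $\forall\mathbb R$.

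For hardness, we use two published results.

- **ETR-INV is $\exists\mathbb R$-complete** (Abrahamsen *et al.*, 2022). This problem asks whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution in $[1/2,2]^n$.
- **A gap bound** (Jeronimo and Perrucci, 2010, Theorem 1). Let an integer polynomial in $k$ variables have degree at most four and coefficient bit size at most $\tau$. If it is positive on $\{x\ge0:\sum_i x_i\le1\}$, its minimum there is at least $2^{-(\tau+2k+3)4^{k+1}}$.

A read spanning a segment of $L-2$ bases sees one base on each side, so it distinguishes at most four predecessors. The next lemma limits the use of each variable so that four suffice.

**LEMMA 3.** *From an ETR-INV instance, one can construct in polynomial time a matrix $\Phi(x)$ with a distinguished column $*$. Its entries are affine in $x$ with bounded integer coefficients, and each variable occurs in at most two entries. For $x$ ranging over the open unit cube:*

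*(i) $\Phi(x)z=0$ and $z_*=0$ imply $z=0$.*

*(ii) The instance is solvable if and only if $\|\Phi(x)z\|_2<|z_*|$ for some $x$ and some real vector $z$.*

*Proof.* Use coordinates $z_0,z_1,\dots,z_n,y_1,\dots,y_h$, with $z_*=y_h$ and $h\ge2$ chosen below. The entries of $\Phi(x)z$ are $48$ times the following forms:

- $2z_i-(1+3x_i)z_0$, for $1\le i\le n$;
- $z_i-z_0$ or $z_i+z_j-z_k$, for the corresponding linear equations;
- $z_i-3x_Ez_0$ and $3x_Ez_j-z_0$, for each equation $E$ of the form $\xi_i\xi_j=1$;
- $8y_1-z_0$, together with $y_j-\tilde x_jz_0$ and $y_{j+1}-\tilde x_jy_j$ for $1\le j<h$.

The vector $x$ comprises all $x_i$, $x_E$ and $\tilde x_j$.

If all forms vanish and $y_h=0$, the last family forces every $y_j$ and $z_0$ to vanish. The first family then gives (i).

Put $\pi_j=8^{-2^{j-1}}$. Given a solution $\xi$, take $z_0=1$, $z_i=\xi_i$, $x_i=(2\xi_i-1)/3$, $x_E=\xi_i/3$, $y_j=\pi_j$ and $\tilde x_j=\pi_j$. All forms vanish and $y_h>0$. A small perturbation puts $x$ in the open cube while preserving the strict inequality in (ii).

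Conversely, suppose that inequality holds. Every listed form then has absolute value below $\eta=|y_h|/48>0$. The last family gives $|y_h|\le|z_0|+2\eta$, so $|z_0|\ge46\eta$. Rescale $z$ so that $z_0=1$ and $\eta\le1/46$.

For $j<h$, we have $|y_j|\le2$ and $\tilde x_j\le|y_j|+\eta$. Hence $|y_{j+1}|\le y_j^2+3\eta$. Induction gives $|y_j|\le\pi_j+6\eta$, because this holds for $j=1$ and
$$(\pi_j+6\eta)^2+3\eta\le\pi_{j+1}+\Big(\frac32+\frac{36}{46}+3\Big)\eta.$$
At $j=h$ we obtain $42\eta\le\pi_h$.

Set $\xi_i=(1+3x_i)/2\in[1/2,2]$, so that $|z_i-\xi_i|\le\eta/2$. Each linear equation has residual at most $5\eta/2$ at $\xi$. For a product equation,
$$|\xi_i\xi_j-1|\le|\xi_i-3x_E|\,\xi_j+3x_E|\xi_j-z_j|+|3x_Ez_j-1|\le\tfrac{11}{2}\eta.$$
All residuals are therefore at most $\pi_h/7$ in absolute value.

Now substitute $\xi_i=(1+3na_i)/2$ into the residuals and define
$$Q(a,b)=\sum_E(4\operatorname{res}_E)^2+\sum_i(na_i+nb_i-1)^2.$$
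This is an integer polynomial of degree at most four that does not depend on $h$. If the instance is unsolvable, $Q$ is positive on the standard simplex in $\mathbb R^{2n}$. At the point $a_i=x_i/n$, $b_i=(1-x_i)/n$ of that simplex, its value is at most $n'8^{-2^h}$, where $n'$ is the number of equations. Choose $h$, of polynomial size, so that this is below the gap bound for $Q$. The instance must then be solvable. ∎

We next encode bilinear measurements in a PSG. A *switch* consists of a variable $x_i\in(0,1)$ and one to four positive *input* variables of its own. Some switches are designated *exposed*. We also allow positive *free* variables. Let $X$ collect all these variables. An *admissible form* is an integer linear combination of free variables, inputs, and products $x_iu$ in which $u$ is an input of switch $i$.

**LEMMA 4.** *Given admissible forms with coefficients in unary, one can construct in polynomial time a read length $L$ and a PSG whose segments have at least $L-2$ bases, with the following property. Its positive flows have homeomorphic coordinates $(X,w)$, with $w$ ranging over a positive orthant. For a fixed continuous map $\Theta$, we have $c(X,w)=c(X',w')$ exactly when:*

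- *all the given forms and all exposed $x_i$ agree at $X$ and $X'$; and*
- *$w'-w=\Theta(X')-\Theta(X)$.*

*Proof.* A *codeword* is a string $\omega=\mathtt T\beta\mathtt T$ with $\beta\in\{\mathtt C,\mathtt G\}^{L-4}$. Choose $L\ge5$ large enough to supply all codewords needed below; logarithmic size suffices. For a base $a$ and $b\in\{\mathtt C,\mathtt G\}$, define
$$W(a,\omega,b)=\mathtt A^{L-1}a\,\omega\,b\,\mathtt A^{L-1},\qquad W_0(\omega,b)=\omega\,b\,\mathtt A^{L-1}.$$

The read-count vectors of all these words are linearly independent. Indeed, each word contains exactly one codeword occurrence. So the read $a\omega b$ occurs only in $W(a,\omega,b)$. Among the words $W_0$, the read $\omega b\mathtt A$ occurs only in $W_0(\omega,b)$.

Read counts are also additive under concatenation of the words $W$, because each word is followed by at least $L-1$ copies of $\mathtt A$, from the next word or from the tail. A *fresh word* will mean $W(\mathtt A,\omega,\mathtt C)$ with a previously unused codeword.

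Build the graph as follows.

1. For switch $i$, create a vertex carrying a new codeword $\omega_i$.
2. For each input $u$ of that switch, join $v_0$ to this vertex through a vertex carrying $\mathtt A^{L-1}a_u$, with flow $u$. Use distinct bases $a_u$ for its inputs.
3. Join the switch vertex to $v_M$ through two vertices carrying $\mathtt C\mathtt A^{L-1}$ and $\mathtt G\mathtt A^{L-1}$, with branching probabilities $x_i$ and $1-x_i$.
4. If the switch is exposed, add an edge directly from $v_0$ to its vertex, with flow $w_i$.
5. For each free variable, add a one-segment transcript spelling a fresh word, with that variable as its flow.

Call the transcripts constructed so far *primary*, except those using an edge from step 4. A primary transcript $t$ spells its own word $W_t$. Its weight $Z_t=\psi(t)$ is $x_iu$, $(1-x_i)u$ or a free variable. Each given form $f$ can thus be written as $\sum_t b_{ft}Z_t$ with integer coefficients. Write $b_{ft}=b_{ft}^+-b_{ft}^-$ in positive and negative parts.

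Take fresh words $O_f$ and $Y_t$. For each primary $t$, add two one-segment transcripts spelling
$$Y_tW_t\prod_fO_f^{\,b_{ft}^-}\qquad\text{and}\qquad Y_t\prod_fO_f^{\,b_{ft}^+},$$
with flows $w_t^+$ and $w_t^-$, respectively. Products and powers here denote concatenation.

In the independent read-count vectors above, the coefficients of $c$ are
$$w_ix_i,\quad w_i(1-x_i),\quad Z_t+w_t^+,\quad w_t^++w_t^-,\quad\sum_t(b_{ft}^-w_t^++b_{ft}^+w_t^-).$$
Write $\Delta$ for the difference between two points. These coefficients agree exactly when $\Delta w_i=\Delta x_i=0$ for exposed switches and
$$\Delta w_t^+=-\Delta Z_t,\qquad\Delta w_t^-=\Delta Z_t,\qquad\sum_tb_{ft}\Delta Z_t=0.$$
This is the assertion, with $\Theta$ having components $0$, $-Z_t$ and $Z_t$. ∎

*Completion of the reduction.* Write the matrix of Lemma 3 as
$$\Phi(x)=\Phi_0+\sum_o\kappa_o\,x_{i(o)}E_{l(o),k(o)},$$
where $o$ runs over variable occurrences and $E_{l,k}$ is a matrix unit.

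Introduce free variables $z_k$ for the columns and $\rho_l$ for the rows. Make each variable of $x$ an exposed switch, with two inputs $u_o,\hat u_o$ for each of its occurrences. Each switch has at most four inputs. Add one unexposed switch $x_*$ with inputs $u_1,u_2$. Apply Lemma 4 to the forms
$$u_o-z_{k(o)},\qquad\hat u_o-\rho_{l(o)},\qquad u_1,\qquad x_*u_1-z_*,\qquad u_2-z_*,$$
$$(\Phi_0z)_l+\sum_{l(o)=l}\kappa_ox_{i(o)}u_o-\rho_l,$$
$$(\Phi_0^{\mathsf T}\rho)_k+\sum_{k(o)=k}\kappa_ox_{i(o)}\hat u_o+\mathbf 1_{k=*}(x_*u_2-z_*).$$

Put $\varepsilon=\Delta z_*$. Two positive flows have the same image under $c$ exactly when
$$\begin{gathered}\Delta x=0,\quad\Delta\rho=\Phi(x)\Delta z,\quad\Delta u_o=\Delta z_{k(o)},\quad\Delta\hat u_o=\Delta\rho_{l(o)},\\ \Delta u_1=0,\quad\Delta u_2=\varepsilon,\quad\Delta x_*=\varepsilon/u_1,\quad\Delta w=\Delta\Theta,\end{gathered}\tag{4}$$
and
$$\Phi(x)^{\mathsf T}\Phi(x)\Delta z=(1-\theta)\,\varepsilon\,e_*,\qquad\theta=x_*+\frac{u_2+\varepsilon}{u_1}.\tag{5}$$
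Here $e_*$ is the unit vector of the distinguished column, and we used $\Delta(x_*u_2)=\theta\varepsilon$. Note that $\theta>0$, since $u_2+\varepsilon$ is an input of the second flow.

Suppose the ETR-INV instance is unsolvable. Taking the inner product of (5) with $\Delta z$ gives
$$\|\Phi(x)\Delta z\|^2=(1-\theta)\varepsilon^2.$$
Lemma 3(ii) forces $\varepsilon=0$, and Lemma 3(i) then gives $\Delta z=0$. By (4) the flows coincide, so the PSG is identifiable.

Suppose instead that the instance is solvable. By Lemma 3(i), the form $\|\Phi(x)\zeta\|^2$ is positive definite on $\{\zeta_*=0\}$. It therefore has a unique minimizer $\zeta(x)$ on $\{\zeta_*=1\}$, which depends continuously on $x$. Its minimum $\gamma(x)$ satisfies
$$\Phi(x)^{\mathsf T}\Phi(x)\zeta(x)=\gamma(x)e_*.$$
For any positive flow, define a candidate partner by (4) and
$$\varepsilon=u_1(1-\gamma(x)-x_*)-u_2,\qquad\Delta z=\varepsilon\,\zeta(x).$$
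Then $\theta=1-\gamma(x)$, so (5) holds.

By Lemma 3(ii), $\gamma(x)<1$ for some $x$. At this $x$, choose $0<x_*<1-\gamma(x)$ and positive values of the remaining variables with $\varepsilon=0$. The partner of this flow is the flow itself. By continuity, the partner is a positive flow throughout a neighbourhood.

The subset of that neighbourhood on which $\varepsilon\ne0$ is open, and varying $u_2$ shows that it is nonempty. Each flow in it has a distinct partner with the same image under $c$. By homogeneity, the partner has different weights. The projection from positive flows to weights is open, so identifiability fails on a nonempty open set of weights. This proves Theorem 3. ∎

*The example announced in Section 2.3.* Take one unexposed switch with two inputs, whose four transcripts spell $W_{11},W_{12},W_{21},W_{22}$. With a fresh word $Y$, add one-segment transcripts spelling $YW_{11}W_{22}$ and $YW_{12}W_{21}$.

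Only the switch vertex is phased, and its four edges are singleton bundles. Each edge indicator is a row or column sum of the counts of the $W_{ij}$, minus the count of $Y$. So the PSG is anchored. The two added transcripts have independent read counts, so $K=0$ and the PSG is identifiable. However,
$$N(W_{11})+N(W_{22})+N(YW_{12}W_{21})=N(W_{12})+N(W_{21})+N(YW_{11}W_{22}).$$
Under arbitrary isoform mixtures, the frequencies of the edges of the two added transcripts would therefore be undetermined.
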